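# A Short Proof of the Empirical Bernstein Inequality for Dependent Data in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence bound for the mean of a dependent process is most useful when its variance term can be computed from the data. Mirzaei, Maurer, Kostic and Pontil gave such empirical Bernstein inequalities for $\beta$-mixing sequences in a Hilbert space. We give a short, self-contained proof. We append to each block average one extra coordinate, its squared distance from a fixed point, and apply Bernstein's inequality once to the enlarged vectors. The empirical bounds follow by algebra on that single event, with no separate concentration inequality for the variance estimator. They are also slightly smaller than the original bounds.

## 1 Introduction

When a mean is estimated from a single trajectory, the error depends on the correlations along the trajectory, and these are rarely known. The main results of Mirzaei, Maurer, Kostic and Pontil [9, Theorems 1–3] address this for bounded processes in a Hilbert space. They consist of a Bernstein inequality and two empirical Bernstein inequalities (EBIs), one for general processes and one for stationary processes.

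The proof in [9] treats the mean and the variance separately. The mean is controlled by McDiarmid's Bernstein inequality for functions of independent variables [8]. The variance estimators are controlled by a concentration theorem for self-bounding functions [7], whose hypotheses are checked first for a sum of squares and then for a U-statistic. Each EBI then comes from a union bound over four events.

In this paper we remove the variance half of that argument. If $\mathcal H$ is a Hilbert space, so is $\mathcal H\oplus\mathbb R$. One Bernstein inequality therefore confines the error of the mean and the error of the variance estimate to a common ball. When the variance is underestimated, the second error uses up part of the radius and leaves less for the first. With a suitable weight on the new coordinate, this trade-off is the EBI.

**Previous Work** The combination of Bernstein's inequality with a second deviation bound for the variance goes back to Audibert, Munos and Szepesvári [2] and to Maurer and Pontil [6]. It is still used, for example for operators in [5]. Closest in spirit to our argument, Wang and Ramdas [13] apply the matrix Bernstein inequality twice and split the failure probability unevenly. This matches the known-variance leading term asymptotically, at the price of a logarithm of the sample size in the lower-order term. Martinez-Taboada and Ramdas [4] avoid the union bound through a more delicate supermartingale. Their bound concerns a weighted mean of vectors with constant conditional expectation, and it uses a different variance estimator. Later papers on dependent data [1, 3] discuss [9] but treat other problems. We know of no other proof of the theorems of [9], and of no earlier use of the extra coordinate for this purpose.

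Our other ingredients are classical. We use the method of blocks in the form of Yu [15]. Merging odd and even blocks through their exponential moments is also standard; see, for example, [14]. Lemma 2 is due to Pinelis and Sakhanenko [12]. It is commonly proved by bounding a second derivative [10, 11]; we include a convexity proof, for which we claim no priority. The device of centering the squares at the true mean and recentering afterwards appears in [2].

**Contributions** **1)** We derive each EBI of [9] from one application of Bernstein's inequality. **2)** We prove every ingredient, including that inequality and the blocking step, from Markov's inequality, convexity and the Cauchy–Schwarz inequality. **3)** We obtain all three theorems at full strength, and the empirical bounds carry the same logarithm as the bound with known variance.

## 2 Theoretical results

Let $\mathbf X=(X_1,\dots,X_n)\sim\mu$ be random variables in a real separable Hilbert space $\mathcal H$. The quantity to be bounded is

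$$\Delta=\Big\|\frac1n\sum_{t=1}^n\big(X_t-\mathbb E X_t\big)\Big\|.$$

We first set up the blocks, then state the theorems, and then prove them. The proofs of the two standard tools, Lemma 1 and Proposition 1, are written out in Appendix A.

### 2.1 Background on $\beta$-mixing and the method of blocks

Write $\mu_I$ for the joint law of the $X_t$ with $t\in I$, and $d(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$ for the total variation distance. The mixing coefficient at lag $\tau$ is

$$\beta_\mu(\tau)=\sup_i\, d\big(\mu_{[1,i]\cup[i+\tau,\infty)},\ \mu_{[1,i]}\times\mu_{[i+\tau,\infty)}\big).$$

Let $n=2m\tau$ with $m,\tau\in\mathbb N$. Cut the time axis into the blocks $B_k=\{(k-1)\tau+1,\dots,k\tau\}$ for $k=1,\dots,2m$. Let $J_1$ be the set of odd indices $k$ and $J_2$ the set of even ones. We write $\mathbb E_j$ for expectation under the product measure $\prod_{k\in J_j}\mu_{B_k}$, which makes the blocks of one parity independent and keeps their individual laws.

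Dependence enters only through the following form of Markov's inequality.

**Lemma 1.** *For $j=1,2$, let $F_j\ge0$ be a measurable function of the variables in the blocks $B_k$, $k\in J_j$. Then*

$$\Pr\{F_1+F_2\ge1\}\le \mathbb E_1F_1+\mathbb E_2F_2+2(m-1)\beta_\mu(\tau).$$

### 2.2 Bernstein inequalities for vector-valued processes

Let $Y_k=\frac1\tau\sum_{t\in B_k}X_t$ be the block averages, and let $\bar Y_j=\frac1m\sum_{k\in J_j}Y_k$. The variance surrogate and its biased estimator are

$$V_\tau=\frac1{2m}\sum_{k=1}^{2m}\mathbb E\|Y_k-\mathbb EY_k\|^2,\qquad \widetilde V_\tau=\frac1{2m}\sum_{k=1}^{2m}\|Y_k\|^2 .$$

The estimator for stationary processes, defined for $m\ge2$, is

$$\widehat V_\tau=\frac1{2m}\sum_{j=1}^2\Big(\sum_{k\in J_j}\|Y_k\|^2-\frac1{m-1}\sum_{\substack{k,l\in J_j\\k\ne l}}\langle Y_k,Y_l\rangle\Big)=\frac1{2(m-1)}\sum_{j=1}^2\sum_{k\in J_j}\|Y_k-\bar Y_j\|^2 .$$

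These are exactly the three quantities of [9], because $\sum_{t\in B_k,\,s\in B_l}\langle X_t,X_s\rangle=\tau^2\langle Y_k,Y_l\rangle$.

Throughout, we assume $\|X_t\|\le c$ for all $t$. We fix $\delta\in(0,1)$ such that

$$\delta(\tau):=\delta-2(m-1)\beta_\mu(\tau)>0,\qquad\text{and set}\qquad L=\ln\frac2{\delta(\tau)} .$$

**Theorem 1.** *With probability at least $1-\delta$,*

$$\Delta\le\sqrt{\frac{2\tau V_\tau}{n}\,2L}+\frac{8\tau c}{3n}L .$$

**Theorem 2.** *With probability at least $1-\delta$,*

$$\Delta\le\sqrt{\frac{2\tau \widetilde V_\tau}{n}\,2L}+\frac{32\tau c}{3n}L .$$

**Theorem 3.** *Let $m\ge2$, and suppose that all $Y_k$ have the same mean, as they do for a stationary process. With probability at least $1-\delta$,*

$$\Delta\le\sqrt{\frac{2\tau \widehat V_\tau}{n}\,2L}+\frac{22\tau c}{n}L .$$

Each theorem implies the theorem with the same number in [9]. The statements there have $1+2L$ in place of $2L$, and in Theorems 2 and 3 they have the larger logarithm $\ln(4/\delta(\tau))$ in place of $L$. Theorem 3 there also assumes stationarity and $\delta<2/e$.

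The derivation in [9, Appendix A.4] arrives at a factor $1+\sqrt{2\ln(\cdot)}$, whereas the statements in [9] have the smaller factor $\sqrt{1+2\ln(\cdot)}$. Our proof establishes the statements as printed.

### 2.3 Proofs

By scaling we take $c=1$, so that $\|Y_k\|\le1$. For a sequence $u=(u_1,\dots,u_{2m})$ in a Hilbert space, put

$$N(u)=\Big\|\sum_{k\in J_1}u_k\Big\|+\Big\|\sum_{k\in J_2}u_k\Big\|.$$

Let $Z_k=Y_k-\mathbb EY_k$ and $R=N(Z)$. Then $\Delta\le R/(2m)$, and $1/(2m)=\tau/n$. It therefore suffices to show that, with probability at least $1-\delta$,

$$R\le2\sqrt{2mVL}+CL, \tag{1}$$

where $(V,C)$ is $(V_\tau,\frac83)$, $(\widetilde V_\tau,\frac{32}3)$ or $(\widehat V_\tau,22)$, respectively.

For $w>0$, let $\rho=\rho(w)$ be the positive solution of

$$\rho=\frac{4Lw}{\rho}+\frac{8L}3 . \tag{2}$$

Then $\rho\ge2\sqrt{Lw}$, and inserting this in the right side of (2) gives $\rho\le2\sqrt{Lw}+\frac83L$. Our only concentration inequality is the ordinary Bernstein inequality, written for blocks.

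**Proposition 1.** *For $k=1,\dots,2m$, let $U_k$ be a measurable function of $(X_t)_{t\in B_k}$ with values in a separable Hilbert space. Suppose that $\mathbb EU_k=0$, $\|U_k\|\le2$ and $\sum_k\mathbb E\|U_k\|^2\le w$, where $w>0$. Then $N(U)\le\rho(w)$ with probability at least $1-\delta$.*

**Proof of Theorem 1.** If $V_\tau=0$, then $R=0$ almost surely. Otherwise apply Proposition 1 with $U=Z$ and $w=2mV_\tau$. ∎

The next proposition is the central step.

**Proposition 2.** *Fix $a\in\mathcal H$ with $\|a\|\le1$. Let $Q=\sum_k\|Y_k-a\|^2$ and $w=\mathbb EQ$. With probability at least $1-\delta$,*

$$R\le2\sqrt{L\min\{Q,w\}}+\tfrac{32}3L . \tag{3}$$

**Proof.** If $w=0$, then $R=0$ almost surely, so assume $w>0$. Put $W_k=\|Y_k-a\|^2\in[0,4]$ and $D_k=\frac12(W_k-\mathbb EW_k)$. Both $Z_k$ and $D_k$ are centered and bounded in norm by $2$, and

$$\mathbb E\|Z_k\|^2\le\mathbb EW_k,\qquad \mathbb ED_k^2\le\tfrac14\mathbb EW_k^2\le\mathbb EW_k .$$

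With the deterministic numbers $\rho=\rho(w)$ and $\eta=8L/\rho$, define

$$U_k=\frac{(Z_k,\ \sqrt\eta\,D_k)}{\sqrt{1+\eta}}\in\mathcal H\oplus\mathbb R .$$

Since $\|U_k\|^2$ is a convex combination of $\|Z_k\|^2$ and $D_k^2$, Proposition 1 applies. Thus $N(U)\le\rho$ with probability at least $1-\delta$. We work on this event.

By Cauchy–Schwarz, $\|z\|+\eta|s|\le\sqrt{1+\eta}\,\|(z,\sqrt\eta\,s)\|$ for $z\in\mathcal H$ and $s\in\mathbb R$. Applying this to the odd sum and to the even sum gives

$$R+\eta N(D)\le(1+\eta)N(U)\le\rho+8L .$$

Also $N(D)\ge|\sum_kD_k|=\frac12|Q-w|$. Hence, by (2),

$$R\le\rho+8L-\frac{4L}\rho|Q-w|=\frac{4L}\rho\big(w-|Q-w|\big)+\frac{32}3L .$$

Let $M=\min\{Q,w\}$. Then $w-|Q-w|\le M$ and $\rho\ge2\sqrt{LM}$, so the first term on the right is at most $2\sqrt{LM}$. ∎

**Proof of Theorem 2.** Take $a=0$ in Proposition 2. Then $Q=2m\widetilde V_\tau$, and (3) gives (1). ∎

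**Proof of Theorem 3.** Take for $a$ the common mean of the $Y_k$, and work on the event (3). We have $w\le\sum_k\mathbb E\|Y_k\|^2\le2m$. Recentering each parity class at its own average gives

$$Q=2(m-1)\widehat V_\tau+\frac1m\sum_{j=1}^2\Big\|\sum_{k\in J_j}Z_k\Big\|^2\le2m\widehat V_\tau+\frac{R^2}m . \tag{4}$$

If $R\le22L$, then (1) holds. Otherwise $\frac{32}3L\le R/2$, so (3) yields $R\le2\sqrt{2mL}+R/2$, that is, $R^2/m\le32L$. Now (3) and (4) give

$$R\le2\sqrt{L\big(2m\widehat V_\tau+32L\big)}+\tfrac{32}3L\le2\sqrt{2m\widehat V_\tau L}+\big(8\sqrt2+\tfrac{32}3\big)L .$$

Since $8\sqrt2+\frac{32}3<22$, this proves (1). ∎

## 3 Applications

**Covariance estimation** Let $\phi$ be a measurable feature map into a separable Hilbert space, with kernel $K(x,x')=\langle\phi(x),\phi(x')\rangle$ and $K(x,x)\le c$. Given a trajectory $x_1,\dots,x_n$, take $X_t=\phi(x_t)\otimes\phi(x_t)$ in the space of Hilbert–Schmidt operators. Then $\|X_t\|\le c$ and $\langle X_t,X_s\rangle=K(x_t,x_s)^2$, and the mixing coefficients do not increase. For $\widehat C=\frac1n\sum_tX_t$, Theorem 2 gives, with probability at least $1-\delta$,

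$$\|\widehat C-\mathbb E\widehat C\|_{\rm HS}\le\frac2n\sqrt{L\sum_{k=1}^{2m}\ \sum_{t,s\in B_k}K(x_t,x_s)^2}+\frac{32\tau c}{3n}L .$$

**Learning dynamical systems** The risk bound for Koopman operator regression in [9] uses the Hilbert-space EBI through covariance and cross-covariance estimates of this kind. Theorem 2 can be substituted there, and we do not repeat that derivation.

## 4 Conclusion

In a Hilbert space, the empirical Bernstein inequality follows from the ordinary one in one more dimension. This removes the self-bounding functions, the U-statistic analysis and the splitting of the failure probability from the proof of the results of [9]. As in that work, the bounds still require an upper bound on $\beta_\mu(\tau)$. We have not tried to optimize the constants in the lower-order terms.

## References

[1] P. Alquier and P. Doukhan. Empirical concentration for chains with infinite memory. arXiv:2610.32265, 2026.

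[2] J.-Y. Audibert, R. Munos and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 410(19):1876–1902, 2009.

[3] D. Jerison. A data-dependent DKW inequality for regenerative Markov chains. arXiv:2606.30866, 2026.

[4] D. Martinez-Taboada and A. Ramdas. Empirical Bernstein in smooth Banach spaces. arXiv:2409.06060, 2024.

[5] D. Martinez-Taboada and A. Ramdas. Intrinsic-dimension empirical Bernstein inequalities for bounded self-adjoint operators. arXiv:2605.15278, 2026.

[6] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

[7] A. Maurer and M. Pontil. Empirical bounds for functions with weak interactions. *COLT*, 2018.

[8] C. McDiarmid. Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*, pages 195–248. Springer, 1998.

[9] E. Mirzaei, A. Maurer, V. R. Kostic and M. Pontil. An empirical Bernstein inequality for dependent data in Hilbert spaces and applications. *AISTATS*, PMLR 258:5158–5166, 2025. We refer to the version arXiv:2507.07826.

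[10] T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.

[11] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.

[12] I. F. Pinelis and A. I. Sakhanenko. Remarks on inequalities for large deviation probabilities. *Theory of Probability and its Applications*, 30(1):143–148, 1986.

[13] H. Wang and A. Ramdas. Sharp matrix empirical Bernstein inequalities. *NeurIPS*, 2025. arXiv:2411.09516.

[14] O. Wintenberger. Deviation inequalities for sums of weakly dependent time series. *Electronic Communications in Probability*, 15, 2010. arXiv:0911.1682.

[15] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 22(1):94–116, 1994.

# Supplementary Material

## A Hilbert space-valued concentration for dependent sequences

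### A.1 Vector-valued concentration for independent variables

**Lemma 2** (Pinelis and Sakhanenko). *Let $\xi_1,\dots,\xi_m$ be independent centered vectors in a separable Hilbert space with $\|\xi_k\|\le b<3$, and let $\kappa=(2-2b/3)^{-1}$. Then*

$$\mathbb E\cosh\Big\|\sum_k\xi_k\Big\|\le\exp\Big(\kappa\sum_k\mathbb E\|\xi_k\|^2\Big).$$

**Proof.** Since $i!\ge2\cdot3^{i-2}$ for $i\ge2$, we have $e^{\pm s}\le1\pm s+\kappa s^2$ for $0\le s\le b$. Therefore, for all real $r$,

$$\cosh(r\pm s)\le(1+\kappa s^2)\cosh r\pm s\sinh r . \tag{5}$$

Fix a vector $x=ru$ with $r\ge0$ and $\|u\|=1$. For a vector $y$ of norm $s\le b$, write $\langle u,y\rangle=\theta s$ with $|\theta|\le1$. Then

$$\|x+y\|^2=\tfrac{1+\theta}2(r+s)^2+\tfrac{1-\theta}2(r-s)^2 .$$

The function $\cosh\sqrt t=\sum_it^i/(2i)!$ is convex on $[0,\infty)$, so (5) gives

$$\cosh\|x+y\|\le(1+\kappa\|y\|^2)\cosh\|x\|+\langle u,y\rangle\sinh\|x\| .$$

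For $y=\xi_k$ the last term has mean zero. Hence $\mathbb E\cosh\|x+\xi_k\|\le\exp(\kappa\,\mathbb E\|\xi_k\|^2)\cosh\|x\|$ for every $x$. Integrating out the $\xi_k$ one at a time proves the lemma. ∎

### A.2 Mixing

**Proof of Lemma 1.** Recall that $|\int f\,d\nu-\int f\,d\nu'|\le d(\nu,\nu')$ whenever $0\le f\le1$. Fix $j$. Let $\nu_i$ be the product of the joint law of the first $i$ blocks in $J_j$ with the individual laws of the remaining $m-i$ blocks. Thus $\nu_m$ is the true law and $\nu_1$ is the product measure defining $\mathbb E_j$.

Blocks of equal parity are at least $\tau$ apart, so Fubini's theorem and the definition of $\beta_\mu$ give $d(\nu_i,\nu_{i+1})\le\beta_\mu(\tau)$. Summing over $i$, we obtain

$$\mathbb E\min\{1,F_j\}\le\mathbb E_jF_j+(m-1)\beta_\mu(\tau).$$

It remains to take expectations in $\mathbf 1\{F_1+F_2\ge1\}\le\min\{1,F_1\}+\min\{1,F_2\}$. ∎

### A.3 Concentration for dependent variables

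**Proof of Proposition 1.** Let $\lambda=4L/\rho$ and $\kappa=(2-4\lambda/3)^{-1}$. By (2) we have $2\lambda<3$ and

$$\kappa\lambda^2w=\frac{8L^2w}{\rho(\rho-8L/3)}=2L .$$

For $j=1,2$, define

$$F_j=\frac12\exp\Big(\lambda\Big\|\sum_{k\in J_j}U_k\Big\|-\kappa\lambda^2\sum_{k\in J_j}\mathbb E\|U_k\|^2-L\Big).$$

Under $\mathbb E_j$ the vectors $\lambda U_k$, $k\in J_j$, are independent and keep their laws. Lemma 2 with $b=2\lambda$, together with $\frac12e^t\le\cosh t$, gives $\mathbb E_jF_j\le e^{-L}=\delta(\tau)/2$.

If $N(U)>\rho$, then

$$(F_1+F_2)^2\ge4F_1F_2\ge\exp(\lambda\rho-\kappa\lambda^2w-2L)=1 .$$

By Lemma 1, this has probability at most $\delta(\tau)+2(m-1)\beta_\mu(\tau)=\delta$. ∎
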